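\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assume}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Upd}{\mathrm{Upd}}
\newcommand{\aaa}{\texttt{AAA}}
\newcommand{\taa}{\texttt{TAA}}

\begin{document}
\title{Two-Sided Anderson Acceleration Without Restart:\\ $n/3$-Step Super Quadratic Convergence and $n$-Step Order $\Theta(n^2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
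We study methods for $n$ nonlinear equations that use one function value, one Jacobian-vector product and one transposed product per iteration.
With this information, the Adjusted Anderson's Acceleration of Ye, Lin, Chang and Zhang converges super quadratically every $n+1$ steps.
We give a deterministic method without restart that has the same cost, works under weaker initial conditions, and has errors $r_k$ satisfying
\[
r_{k+\lfloor n/3\rfloor+h}\le \big(C(k+1)r_k\big)^{h/2}\,r_k\qquad\text{for all }k\ge0,\ h\ge1,
\]
where $C$ does not depend on the dimension.
It thus converges super quadratically every $\lfloor n/3\rfloor+3$ steps, and over $n+1$ steps the exponent $2$ rises to $\max\{9/4,(1+n/12)^2\}$.
Its R-order is at least $1+3(\ln n-\ln\ln n-\cO(1))/n$, whose excess over one is asymptotically three times that of the adjoint Broyden method.
We also prove lower bounds for all methods using this information, including randomized ones, on real-analytic problems.
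They show that $\lfloor n/3\rfloor+1$ is exactly the least number of steps giving a uniform order above one, that $\Theta(n^2)$ is the best uniform $(n+1)$-step order, and that our R-order is optimal up to $\cO(1/n)$.
\end{abstract}

\section{Introduction}

We consider the system of equations
\begin{equation}\label{eq:prob}
F(x)=0,
\end{equation}
where $F:\RR^n\to\RR^n$ is differentiable with Jacobian $J(x)$.
We are interested in the speed of convergence near a nondegenerate solution $x_*$, measured by $r_k=\norm{x_k-x_*}$.
Forming $J(x)$ is often expensive, whereas automatic differentiation gives a product $J(x)s$ or $J(x)^\top u$ for a small multiple of the cost of $F(x)$.

Anderson's acceleration \cite{anderson} and Broyden's method \cite{broyden} avoid the Jacobian by building a model of it from past iterations; see \cite{fang} for their relation.
Broyden's method is $2n$-step quadratically convergent \cite{gay}.
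Type-I Anderson's acceleration (\texttt{AA-I}) goes back to the projected updates of Gay and Schnabel \cite{gayschnabel}, which need restarts.
Griewank, Schlenkrich and Walther \cite{gsw} use transposed products and obtain, with no independence assumption on the steps, the R-order $\tau_n$ defined by
\[
\tau_n^{\,n}(\tau_n-1)=1,\qquad \tau_n=1+(1+o(1))\frac{\ln n}{n}.
\]
They describe it as the best order one can expect from least change secant updating.
Explicit superlinear rates for greedy and random updates appear in \cite{rn,ylz}.
Recently, Kumada, Marumo and Takeda \cite{kmt} reached the order $\tau_{n-1}$ globally for strongly convex minimization, using exact extreme eigenpairs.

The work closest to ours is that of Ye, Lin, Chang and Zhang \cite{ye}.
Their Adjusted Anderson's Acceleration (\aaa) needs no restart, and their main theorem states that
\begin{equation}\label{eq:source}
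r_{k+n+1}\le q_k\,r_k^2\qquad\text{for every }k\ge0,
\end{equation}
with explicit $q_k\to0$, and with high probability for the random version.
An iteration of random \aaa\ uses $F(x_k)$, one product with $J(x_k)$, one with $J(x_k)^\top$, and $\cO(n^2)$ arithmetic operations.
The greedy version uses more.
It is natural to ask how far the number of steps and the exponent in Eq.~\eqref{eq:source} can be improved at this cost.

This paper answers both questions.
We introduce Two-sided Anderson Acceleration (\taa), in which each of the three evaluations removes one dimension from the problem.
Theorem~\ref{thm:main} shows that \taa\ satisfies Eq.~\eqref{eq:source} with $\lfloor n/3\rfloor+3$ steps in place of $n+1$.
Over $n+1$ steps its exponent is of order $n^2$, and its R-order exceeds $\tau_n$ for all $n\ge21$.
Neither the initial condition nor the constant in the basic estimate contains $n$.
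Theorem~\ref{thm:lower} gives the corresponding lower bounds.

\section{Preliminaries}

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, $e_i$ for the coordinate vectors, and $\succeq$ for the semidefinite order.
Throughout, $n\ge2$ and
\[
f_k=F(x_k),\quad d_k=x_{k+1}-x_k,\quad J_k=J(x_k),\quad J_*=J(x_*),\quad c=\norm{J_*^{-1}},\quad N=\lfloor n/3\rfloor .
\]
If a method stops at $x_*$, all later errors are zero.
The iterates have \emph{R-order at least} $t>1$ if $r_k\le C\exp(-C't^k)$ for some $C,C'>0$ and all $k$.

\subsection{Two Assumptions}

\begin{assume}\label{ass:lip}
For $\norm{x-x_*}\le r_0$ we have $\norm{J(x)-J_*}\le M\norm{x-x_*}$.
\end{assume}

\begin{assume}\label{ass:reg}
The matrix $J_*$ is nonsingular.
\end{assume}

Our condition on the initial point $x_0$ and the initial matrix $B_0$ is
\begin{equation}\label{eq:init}
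c\norm{B_0-J_*}\le 1/3,\qquad cMr_0\le 1/12 .
\end{equation}
In \cite{ye}, Assumption~\ref{ass:lip} is imposed in the Frobenius norm, together with
\begin{equation}\label{eq:initsource}
c\left(\norm{B_0-J_*}_F+4Mr_0\right)\le1/3,\qquad ncMr_0\le1/24 .
\end{equation}
These hypotheses imply ours.
We call an instance $(F,x_0,B_0)$ \emph{admissible} if it satisfies these stronger hypotheses with $cM\le1$.

\begin{defn}[uniform $K$-step order]\label{def:order}
A method has uniform $K$-step order $p$ in dimension $n$ if there are $C,\bar r>0$ with the following property.
For every admissible instance with $r_0\le\bar r$ and every $k\ge0$, the bound $r_{k+K}\le Cr_k^p$ holds with probability at least $1/2$.
\end{defn}

\subsection{Type-I and Adjusted Anderson's Acceleration}
Both methods take the step $d_k=-B_k^{-1}f_k$.
Let $\Pi_k$ be the orthogonal projector onto $\{d_0,\dots,d_{k-1}\}^\perp$.
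Then \texttt{AA-I} sets
\begin{equation}\label{eq:aai}
B_{k+1}=B_k+\frac{(f_{k+1}-f_k-B_kd_k)(\Pi_kd_k)^\top}{d_k^\top\Pi_kd_k},
\end{equation}
which is undefined once the steps span $\RR^n$.
The method \aaa\ sets
\[
B_{k+1}=B_k+uu^\top(J_k-B_k),\qquad u=\frac{(J_k-B_k)s_k}{\norm{(J_k-B_k)s_k}},
\]
and keeps $B_k$ if the denominator vanishes.
Here $s_k$ is either Gaussian or, in the greedy version, a coordinate vector maximizing the denominator.

\section{Anderson Acceleration From a Two-Sided Perspective}

This section explains why a new method is needed and where its gain comes from.

\subsection{The Exponent of \aaa}
By \cite{ye}, greedy \aaa\ has uniform $(n+1)$-step order $2$.
A finer analysis cannot improve either number.

\begin{prop}\label{prop:aaa}
Greedy \aaa\ has no uniform $n$-step order above $1$ and no uniform $(n+1)$-step order above $2$.
\end{prop}
\begin{proof}
Take $F(x)=x+\frac12(e_n^\top x)^2e_1$, $x_0=\rho e_n$ and $B_0=I+\mathrm{diag}(\beta_1,\dots,\beta_n)$, where $\beta_1>\dots>\beta_n>0$ are small and fixed.
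For small $\rho\in(0,\beta_{n-1}-\beta_n)$ the instance is admissible, with $x_*=0$.
Put $y_k=e_n^\top x_k$, so that $J_k=I+y_ke_1e_n^\top$.
At iteration $k\le n-2$ the greedy rule gives $s_k=e_{k+1}$ and $u=-e_{k+1}$, so only row $k+1$ is replaced, by that of $J_k$.
Hence $y_k=(\beta_n/(1+\beta_n))^k\rho$ for $k\le n$.
Only the last column of $J_{n-1}-B_{n-1}$ is nonzero, so $B_n=J_{n-1}$ and $x_{n+1}=(y_{n-1}y_n-y_n^2/2)e_1$.
Thus $r_n/\rho$ and $r_{n+1}/\rho^2$ are bounded below as $\rho\to0$.
\end{proof}

\subsection{A Dimension Count for Linear Equation}\label{sec:count}
The following count is motivation only.
Let $F$ be affine with Jacobian $J$, and let $U$ and $S$ have $m$ and $m'$ orthonormal columns.
Suppose that the model $B$ always satisfies $U^\top B=U^\top J$ and $BS=JS$, and that
\begin{equation}\label{eq:ideal}
U^\top f_0=0,\qquad U^\top JS=0 .
\end{equation}
A step $d=-B^{-1}f$ has $U^\top Jd=-U^\top f$, so all steps lie in $\ker(U^\top J)$.
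This space has dimension $n-m$ and contains the range of $S$, on which $B$ is exact.
The secant equations therefore have only $n-m-m'$ dimensions left to learn.
The three kinds of data arrive at the same rate, so $n/3$ iterations should suffice.

For a nonlinear problem without restart, Eq.~\eqref{eq:ideal} must hold approximately in every window of iterations.
Moreover, the left and right data now conflict, and the steps may be nearly dependent.
The next section deals with these points.

\section{Two-Sided Anderson Acceleration Without Restart}

\subsection{Algorithm Description}
For a positive definite $P$, a unit vector $s$, a vector $y$ and $\mu>0$, define $(B_+,P_+)=\Upd(B,P;s,y,\mu)$ by
\begin{equation}\label{eq:upd}
B_+=B+\frac{(y-Bs)(P^{-1}s)^\top}{\mu+s^\top P^{-1}s},\qquad P_+=P+\frac{ss^\top}{\mu}.
\end{equation}
This is Eq.~\eqref{eq:aai} with the projector replaced by $P^{-1}$, and its denominator never vanishes.
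We apply it to $B$ with one matrix $P$, and to $B^\top$ with a second matrix $Q$.

Let $m=\lfloor (n-N)/2\rfloor$ and $m'=\lceil (n-N)/2\rceil$.
Then $1\le m\le m'\le N+1$ and $m+m'+N=n$.
We choose any unit vectors $u_k,s_k$ with
\begin{align}
u_k&\perp\ f_j\ \ (k-N\le j\le k), && u_j\ \ (k-m<j<k), && J_js_j\ \ (k-m'<j<k),\label{eq:u}\\
s_k&\perp\ d_j\ \ (k-N\le j<k), && J_j^\top u_j\ \ (k-m<j\le k), && s_j\ \ (k-m'<j<k),\label{eq:s}
\end{align}
where negative indices are ignored.
Each line lists at most $n-1$ vectors, so such a choice exists.

\begin{algorithm}[ht]
\caption{Two-sided Anderson Acceleration (\taa).}\label{alg}
\begin{algorithmic}[1]
\STATE Initialization: choose $x_0$, $B_0$ and $\gamma>0$. Set $B=B_0$ and $P=Q=I$.
\FOR{$k\ge0$, as long as $f_k\ne0$,}
\STATE Set $\mu_k=\gamma(k+1)\norm{B^{-1}f_k}$.
\STATE Choose $u_k$ by Eq.~\eqref{eq:u} and set $(B^\top,Q)\leftarrow\Upd(B^\top,Q;u_k,J_k^\top u_k,\mu_k)$.
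\STATE Choose $s_k$ by Eq.~\eqref{eq:s} and set $(B,P)\leftarrow\Upd(B,P;s_k,J_ks_k,\mu_k)$.
\STATE Set $d_k=-B^{-1}f_k$ and $x_{k+1}=x_k+d_k$.
\STATE Set $(B,P)\leftarrow\Upd\big(B,P;\,d_k/\norm{d_k},\,(f_{k+1}-f_k)/\norm{d_k},\,\mu_k\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
An iteration uses one value of $F$, one product with $J_k^\top$ and one with $J_k$.
The matrices $B^{-1},P^{-1},Q^{-1}$ are maintained by the Sherman--Morrison formula.
Each list in Eqs.~\eqref{eq:u}--\eqref{eq:s} gains and loses at most three vectors per iteration.
Its full QR factorization can therefore be updated in $\cO(n^2)$ operations \cite[Section 6.5]{gvl}, and the last column of the orthogonal factor is a valid direction.
Once $B_0$ has been inverted, an iteration thus costs $\cO(n^2)$ operations, as for \aaa.
\end{remark}

\begin{remark}
Eq.~\eqref{eq:upd} is the recursive least squares update.
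Sequential estimation of Jacobians goes back to Thomas \cite{thomas}, Kronecker-structured weights appear in \cite{hennig}, and regularized Anderson-type extrapolation in \cite{scieur}.
Rows of the Jacobian are used to lower the dimension in the methods of Brown and Brent \cite{brent}.
Eqs.~\eqref{eq:u}--\eqref{eq:s} resemble biconjugacy \cite{fletcher}, except that we also require $u_k^\top J_ks_k=0$.
The telescoping of determinants used below is standard in least squares estimation \cite{laiwei}.
\end{remark}

\subsection{Multi-Step Convergence for General Non-linear Equation}

In this subsection Assumptions~\ref{ass:lip} and \ref{ass:reg} and Eq.~\eqref{eq:init} hold, and $\gamma\ge100cM$.
We write $P_k,Q_k$ for the values of $P,Q$ in line~6 of iteration $k$, and put
\[
\epsilon_k:=100\gamma(k+1)r_k .
\]
Multiplying $F$ and $B_0$ by a positive number changes neither the iterates nor $cM$.
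In the lemmas we therefore normalize $c=1$.
The first lemma shows that one quantity controls the updates on both sides.

\begin{lemma}\label{lem:upd}
For every positive definite $Q$, the update in Eq.~\eqref{eq:upd} satisfies
\begin{equation}\label{eq:charge}
\norm{Q^{1/2}(B_+-J_*)P_+^{1/2}}^2\le\norm{Q^{1/2}(B-J_*)P^{1/2}}^2+\frac{\norm{Q}\,\norm{y-J_*s}^2}{\mu}.
\end{equation}
\end{lemma}
\begin{proof}
Multiplying out gives $B_+P_+=BP+ys^\top/\mu$, so $(B_+-J_*)P_+=(B-J_*)P+(y-J_*s)s^\top/\mu$.
With $V=[P^{1/2},\ \mu^{-1/2}s]^\top P_+^{-1/2}$ we get
\[
Q^{1/2}(B_+-J_*)P_+^{1/2}=\left[Q^{1/2}(B-J_*)P^{1/2},\ \ \mu^{-1/2}Q^{1/2}(y-J_*s)\right]V .
\]
Now use $V^\top V=I$ and $\norm{[X,Y]}^2\le\norm{X}^2+\norm{Y}^2$.
\end{proof}

By transposition, the lemma also applies to line~4, with last term $\norm{P}\norm{(J_k-J_*)^\top u_k}^2/\mu_k$.
In either case we call the last term the \emph{charge} of the update.

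\begin{lemma}\label{lem:linear}
Algorithm~\ref{alg} is well defined, and every iteration satisfies
\begin{gather}
r_{k+1}\le\tfrac23r_k,\qquad \tfrac{23}{24}r_k\le\norm{J_*^{-1}f_k}\le\tfrac{25}{24}r_k,\qquad \norm{d_k}\le\tfrac85\norm{J_*^{-1}f_k},\label{eq:basic}\\
\tfrac23\gamma(k+1)r_k\le\mu_k\le\tfrac53\gamma(k+1)r_k,\qquad \norm{f_{k+1}-f_k-J_*d_k}\le Mr_k\norm{d_k},\label{eq:mu}\\
f_{k+1}^\top Q_kf_{k+1}\le\tfrac9{64}\left(d_k^\top P_k^{-1}d_k+\mu_k\norm{d_k}^2\right).\label{eq:res}
\end{gather}
\end{lemma}
\begin{proof}
First suppose $r_k\le r_0$.
Assumption~\ref{ass:lip} gives $\norm{f_k-J_*(x_k-x_*)}\le Mr_k^2/2\le r_k/24$, and hence the middle part of Eq.~\eqref{eq:basic}.
If also $\norm{B-J_*}\le3/8$, then the singular values of $J_*^{-1}B$ lie in $[5/8,11/8]$, and $\norm{B^{-1}}\le8/5$.
Therefore
\begin{equation}\label{eq:onestep}
\tfrac23r_k\le\norm{B^{-1}f_k}\le\tfrac85\norm{J_*^{-1}f_k}\le\tfrac53r_k,\qquad
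\norm{x_k-B^{-1}f_k-x_*}\le\tfrac85\left(\tfrac38+\tfrac1{24}\right)r_k=\tfrac23r_k .
\end{equation}

We show by induction over the updates that the charges add up to at most $1/40$.
While this holds, Lemma~\ref{lem:upd} and $P,Q\succeq I$ give
\[
\norm{B-J_*}^2\le\norm{Q^{1/2}(B-J_*)P^{1/2}}^2\le\tfrac19+\tfrac1{40}<\tfrac9{64}.
\]
So Eq.~\eqref{eq:onestep} applies to every execution of lines~3 and~6 that precedes the next update.
This yields the corresponding bounds in Eqs.~\eqref{eq:basic}--\eqref{eq:mu}.
For the last of them, note that the segment from $x_k$ to $x_{k+1}$ stays within distance $r_k$ of $x_*$.

Let the next update belong to iteration $k$.
Since $k+1\le(k-j+1)(j+1)$, we have
\begin{equation}\label{eq:geo}
(k+1)r_k\le(k-j+1)(2/3)^{k-j}(j+1)r_j\qquad(0\le j\le k).
\end{equation}
As $\sum_{i\ge0}(i+1)(2/3)^i=9$, it follows that $W_k:=\sum_{j\le k}\mu_j^{-1}\le 27/(2\gamma(k+1)r_k)$.
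During iteration $k$ we have $\norm{P}\le1+2W_k$ and $\norm{Q}\le1+W_k$.
The charge of line~4 is thus at most $(1+2W_k)M^2r_k^2/\mu_k$, and those of lines~5 and~7 are at most $(1+W_k)M^2r_k^2/\mu_k$ each.
These three bounds add up to
\[
(3+4W_k)\frac{M^2r_k^2}{\mu_k}\le\frac{9M^2r_k}{2\gamma}+\frac{81M^2}{\gamma^2(k+1)^2}.
\]
We have $M/\gamma\le1/100$ and $M\sum_{j\le k}r_j\le3Mr_0\le1/4$.
So the total charge, including the next update, is at most $9/800+81\pi^2/60000<1/40$.
This closes the induction.

Finally, write $f_{k+1}=-(B-J_*)d_k+\norm{d_k}\xi$, where $B$ is the matrix in line~6 and $\xi=(f_{k+1}-f_k-J_*d_k)/\norm{d_k}$.
The Cauchy--Schwarz inequality gives
\[
\norm{Q_k^{1/2}f_{k+1}}^2\le\left(\norm{Q_k^{1/2}(B-J_*)P_k^{1/2}}^2+\frac{\norm{Q_k}\norm{\xi}^2}{\mu_k}\right)\left(d_k^\top P_k^{-1}d_k+\mu_k\norm{d_k}^2\right).
\]
The first factor is at most $1/9$ plus the charges up to and including line~7.
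This proves Eq.~\eqref{eq:res}.
\end{proof}

The next lemma makes the count of Section~\ref{sec:count} quantitative.
Eqs.~\eqref{eq:u}--\eqref{eq:s} allow us to argue as though the Jacobian products of a window had been known when the window began.

\begin{lemma}\label{lem:block}
If $\epsilon_k\le1$, then $\epsilon_{k+N+h}\le\epsilon_k^{1+h/2}$ for every integer $h\ge1$.
\end{lemma}
\begin{proof}
Put $K=N+h$.
We may assume $r_{k+K}>0$, so that iterations $k,\dots,k+K-1$ are all executed.
Below, $j$ ranges over these indices.
Let $\nu>0$ be given by
\[
\nu^2=\tfrac94\gamma(k+1)r_k=\tfrac9{400}\epsilon_k\le\tfrac9{400}.
\]
By Eqs.~\eqref{eq:mu} and \eqref{eq:geo}, the identity $\max_{i\in\mathbb{Z}_{\ge0}}(i+1)(2/3)^i=4/3$, and $\gamma\ge100M$,
\begin{equation}\label{eq:nu}
\mu_j\le\nu^2,\qquad Mr_k\le\nu^2/225\le\nu/225 .
\end{equation}
Let $U$ have the columns $u_l$ with $k+N-m<l\le k+N$, and let $S$ have the columns $s_l$ with $k+N-m'<l\le k+N$.
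All these indices lie in $[k,k+N]$.
By Eqs.~\eqref{eq:u}--\eqref{eq:s}, both matrices have orthonormal columns.

\medskip\noindent\emph{Step 1: a potential.}
For $k\le i\le k+K$ define
\[
\phi_i=\max\left\{\norm{J_*^{-1}f_i},\ \nu^{-1}\norm{U^\top f_i}\right\},\qquad\text{and put}\quad z_j=\frac{5d_j}{8\phi_j}.
\]
By Eq.~\eqref{eq:basic}, $\norm{z_j}\le1$.
A column $u_l$ of $U$ is orthogonal to $f_k,\dots,f_l$.
Hence $\phi_k=\norm{J_*^{-1}f_k}$, and only the columns with $l\le j$ contribute to $U^\top f_{j+1}$.
Each of these enters $Q_j$ with weight $\mu_l^{-1}\ge\nu^{-2}$.
Together with $c=1$ and $Q_j\succeq I$, this shows $\phi_{j+1}^2\le f_{j+1}^\top Q_jf_{j+1}$.
Eq.~\eqref{eq:res} now gives
\begin{equation}\label{eq:ratio}
\frac{\phi_{j+1}^2}{\phi_j^2}\le\frac9{25}\left(\nu^2+z_j^\top P_j^{-1}z_j\right)\le1 .
\end{equation}
Using this and Eq.~\eqref{eq:mu}, we also obtain
\begin{equation}\label{eq:tilt}
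\norm{U^\top J_*z_j}\le\frac{5}{8\phi_j}\big(\nu\phi_{j+1}+\nu\phi_j+Mr_j\norm{d_j}\big)\le\frac54\nu+Mr_k .
\end{equation}

\medskip\noindent\emph{Step 2: a subspace of dimension $N$.}
Consider the entry $u_l^\top J_*s_i$ of $U^\top J_*S$.
If $l>i$, it equals $u_l^\top(J_*-J_i)s_i$ by Eq.~\eqref{eq:u}, so these entries of column $i$ form a vector of norm at most $Mr_i$.
If $l\le i$, it equals $u_l^\top(J_*-J_l)s_i$ by Eq.~\eqref{eq:s}, so these entries of row $l$ form a vector of norm at most $Mr_l$.
Therefore
\begin{equation}\label{eq:conj}
\norm{U^\top J_*S}\le2M\sum_{i\ge k}r_i\le6Mr_k .
\end{equation}
Let $X=(I-SS^\top)J_*^\top U$.
The singular values of $J_*^\top U$ are at least $1$, so those of $X$ are at least $1-6Mr_k>0$.
Let $\Pi_X$ be the orthogonal projector onto the range of $X$, which is orthogonal to that of $S$.
Then $\Pi:=I-SS^\top-\Pi_X$ is an orthogonal projector of rank $n-m'-m=N$.
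By Eqs.~\eqref{eq:nu}, \eqref{eq:tilt} and \eqref{eq:conj},
\begin{equation}\label{eq:PiX}
\norm{\Pi_Xz_j}\le\frac{\norm{X^\top z_j}}{1-6Mr_k}\le\frac{5/4+7/225}{1-6/225}\,\nu\le\sqrt2\,\nu .
\end{equation}

\medskip\noindent\emph{Step 3: a determinant.}
For $k\le l\le k+K$ put $H_l=I+\nu^{-2}\big(SS^\top+\sum_{k\le i<l}z_iz_i^\top\big)$.
Let $H_j^-$ be $H_j$ with the columns $s_l$, $l>j$, removed from $S$.
Then $P_j\succeq H_j^-$, by Eq.~\eqref{eq:nu} and $z_iz_i^\top\preceq d_id_i^\top/\norm{d_i}^2$.
By Eq.~\eqref{eq:s}, the removed columns are orthogonal to the remaining ones and to $z_k,\dots,z_j$.
So $H_j$ and $H_j^-$ agree on a common invariant subspace containing $z_j$.
It follows that
\[
\nu^2+z_j^\top P_j^{-1}z_j\le\nu^2+z_j^\top H_j^{-1}z_j=\nu^2\,\frac{\det H_{j+1}}{\det H_j}.
\]
Let $Z=[z_k,\dots,z_{k+K-1}]$, so that $H_{k+K}=H_k+\nu^{-2}ZZ^\top$.
Multiplying Eq.~\eqref{eq:ratio} over $j$ yields
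\begin{equation}\label{eq:det}
\frac{\phi_{k+K}^2}{\phi_k^2}\le\left(\frac9{25}\right)^K\det\Gamma,\qquad\Gamma:=\nu^2I_K+Z^\top H_k^{-1}Z .
\end{equation}
Here $H_k^{-1}=\Pi+\Pi_X+\frac{\nu^2}{1+\nu^2}SS^\top$.
Thus $\Gamma$ is the sum of $Z^\top\Pi Z$, which has rank at most $N$, and a positive semidefinite matrix whose trace is at most $4K\nu^2$ by Eq.~\eqref{eq:PiX}.
Also $\tr\,\Gamma\le K(1+\nu^2)$.
Lemma~\ref{lem:det} gives $\det\Gamma\le2^K(1+\nu^2)^N(4\nu^2)^h$.

Since $\frac{18}{25}(1+\nu^2)\le\frac34$ and $4\nu^2=0.09\,\epsilon_k$, Eq.~\eqref{eq:det} shows $\phi_{k+K}^2\le(3/4)^K(0.09\,\epsilon_k)^h\phi_k^2$.
Moreover, $r_{k+K}\le\frac{24}{23}\phi_{k+K}$ and $\phi_k\le\frac{25}{24}r_k$.
Using $(K+1)^2(3/4)^K\le9$, we conclude that
\[
\frac{\epsilon_{k+K}^2}{\epsilon_k^2}\le(K+1)^2\left(\frac{25}{23}\right)^2\left(\frac34\right)^K(0.09\,\epsilon_k)^h\le0.81\left(\frac{25}{23}\right)^2\epsilon_k^h\le\epsilon_k^h .\qedhere
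\]
\end{proof}

We now drop the normalization and state the main result.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:lip} and \ref{ass:reg} and Eq.~\eqref{eq:init} hold, and let $\gamma\ge100cM$.
Put $N=\lfloor n/3\rfloor$ and $\epsilon_k=100\gamma(k+1)r_k$.
Then Algorithm~\ref{alg} satisfies $r_{k+1}\le\frac23r_k$ and has the following properties.
\begin{enumerate}
\item For all integers $k\ge0$ and $h\ge1$,
\begin{equation}\label{eq:main1}
r_{k+N+h}\le\epsilon_k^{h/2}\,r_k .
\end{equation}
In particular, $r_{k+N+3}\le q_kr_k^2$ with $q_k=(100\gamma(k+1))^{3/2}\,r_0^{1/2}\,(2/3)^{k/2}\to0$.
\item For all $k\ge0$,
\begin{equation}\label{eq:main2}
r_{k+n+1}\le\big(100\gamma(k+1)\big)^{p_n-1}\,r_k^{\,p_n},\qquad p_n=\max\left\{\frac94,\ \Big(1+\frac n{12}\Big)^2\right\}.
\end{equation}
\item The R-order is at least $t_n:=\max_{h\ge1}(1+h/2)^{1/(N+h)}$, the maximum being over integers.
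We have $t_n>\tau_n$ for $n\ge21$, and
\[
t_n\ge1+\frac{3(\ln n-\ln\ln n-\cO(1))}{n}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
The linear rate is in Lemma~\ref{lem:linear}.
The right side of Eq.~\eqref{eq:main2} equals $\epsilon_k^{p_n-1}r_k$.
So if $\epsilon_k>1$, Eqs.~\eqref{eq:main1} and \eqref{eq:main2} hold because the errors decrease.

Let $\epsilon_k\le1$.
Eq.~\eqref{eq:main1} follows from Lemma~\ref{lem:block}.
For Eq.~\eqref{eq:main2}, take $h=\lfloor(n+1-2N)/2\rfloor$.
Then $h\ge\max\{1,n/6\}$ and $2(N+h)\le n+1$.
Applying Lemma~\ref{lem:block} twice gives $\epsilon_{k+2(N+h)}\le\epsilon_k^{(1+h/2)^2}\le\epsilon_k^{p_n}$.
Hence $r_{k+n+1}\le r_{k+2(N+h)}\le\epsilon_k^{p_n-1}r_k$.

For the last part, the linear rate provides $k_0$ with $\epsilon_{k_0}\le1/2$.
Then $\epsilon_{k_0+i(N+h)}\le2^{-(1+h/2)^i}$ for all $i\ge0$.
As the errors decrease, the R-order is at least $(1+h/2)^{1/(N+h)}$.
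For $h=\lceil N/\ln N\rceil$, the logarithm of this number is $(\ln N-\ln\ln N+\cO(1))/N$, which gives the asymptotic bound.
The choice $h=N$ gives
\[
t_n^{\,n}(t_n-1)\ge\frac{(1+N/2)^{3/2}\ln(1+N/2)}{2N}.
\]
The right side increases for $N\ge4$ and exceeds $1$ at $N=7$.
So $t_n>\tau_n$ for $n\ge21$.
\end{proof}

\begin{remark}
The constants $c$ and $M$ need not be known.
By Eqs.~\eqref{eq:init} and \eqref{eq:onestep}, the choice $\gamma=14/\norm{B_0^{-1}f_0}$ satisfies $100cM\le\gamma\le21/r_0$.
It gives $\epsilon_k\le2100(k+1)(2/3)^k\le1/2$ for all $k\ge30$, in every dimension.
\end{remark}

\begin{remark}\label{rmk:uniform}
Since $r_k\le(2/3)^kr_0$, any positive power of $r_k$ absorbs the powers of $k+1$.
Thus \taa\ with $\gamma=100$ has every uniform $(N+h)$-step order below $1+h/2$, and every uniform $(n+1)$-step order below $p_n$.
\end{remark}

\begin{remark}
There is no conflict with \cite{gsw}, where one rank-one correction is made per iteration.
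We also note that with three function values per iteration, the restarted difference methods analyzed in \cite{brent} reach the R-order $1+(3+o(1))\ln n/n$.
Theorem~\ref{thm:main} shows that a transposed product can be made worth as much as a forward evaluation, with estimates that hold from every index.
\end{remark}

\section{Lower Bounds}

A \emph{three-query method} is given $x_0$, $B_0$ and a random seed.
At iteration $k$ it receives $F(x_k)$, asks for one product $J_ks_k$ and one product $J_k^\top u_k$ in either order, and then chooses $x_{k+1}$.
Each choice is a measurable function of the \emph{history}, that is, of the seed and all earlier answers.
Memory and arithmetic are unrestricted.
Random \aaa\ and \taa\ are of this kind.
In this section $n\ge3$.

We perturb $F$ by products of affine functions that the queries cannot detect.
Such perturbations are classical for scalar equations \cite{bww}.
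To cover randomized methods we condition a random instance on the history, as in lower bounds for matrix-vector algorithms \cite{bhsw,dem}.

\subsection{A Random Problem}
For $0<\rho\le1/(20n)$ take $x_0=0$, $B_0=I$ and
\begin{equation}\label{eq:hard}
F(x)=x-\rho e_1+\Psi(x),\qquad \Psi(x)=\beta e^{-\norm{x}^2}\sum_{|\alpha|\ge1}e^{-|\alpha|^2}x^\alpha g_\alpha .
\end{equation}
Here $\alpha$ runs over multi-indices and the $g_\alpha\sim\mathcal N(0,I_n)$ are independent.
The function $e^{-\norm{x}^2}x^\alpha$ and its first two derivatives are bounded on $\RR^n$ by $\exp(C_n|\alpha|\ln(|\alpha|+1))$.
So the series converges almost surely in the $C^2(\RR^n)$ norm, and the sum has finite expected norm.
It also converges locally uniformly on $\mathbb C^n$, so $\Psi$ is real-analytic.

Let $\cC$ be the set of real-analytic maps $\Psi$ with $\Psi(0)=0$ and
\[
\norm{\Psi'(x)}_F\le1/5,\qquad\norm{\Psi'(x)-\Psi'(y)}_F\le\norm{x-y}/5\qquad(x,y\in\RR^n).
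\]
By Markov's inequality we can fix $\beta=\beta(n)\in(0,1]$ with $\PP(\Psi\in\cC)\ge0.9$.
For $\Psi\in\cC$, the contraction principle gives a unique root $x_*$.
Every average $\bar J$ of Jacobians satisfies $\norm{\bar J^{-1}-I}\le1/4$.
As $x_*=\rho\bar J^{-1}e_1$ for one such average,
\begin{equation}\label{eq:root}
\tfrac34\rho\le e_1^\top x_*\le r_0\le\tfrac54\rho\le\tfrac1{16n}.
\end{equation}
With $c\le5/4$ and $M=1/5$, Eq.~\eqref{eq:initsource} holds, so the instance is admissible.

A \emph{form with normal $v$} is a function $\ell(x)=(v^\top x-\theta)/\max\{1,|\theta|\}$ with $\norm v=1$ and $\theta\in\RR$.
Put $D_k=\beta^{-1}e^{(2k+1)^2}(\sqrt n+1)^{2k+1}$.

\begin{lemma}\label{lem:anti}
Suppose that the history, just before some query is answered, determines a form $\ell$ with normal $v$ and a product $\pi$ of at most $2k+1$ forms with $\pi(0)=0$.
Suppose that the map $\psi(x)=e^{-\norm x^2}\pi(x)v$ returns zero on every query answered so far.
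Then, for $\delta>0$ and $0<\eta\le1/2$,
\[
\PP\big(\Psi\in\cC,\ |\pi(x_*)|\ge\delta,\ |\ell(x_*)|\le\eta\big)\le2D_k\eta/\delta .
\]
\end{lemma}
\begin{proof}
The map $\psi$ is the series in Eq.~\eqref{eq:hard} with $g=(g_\alpha)$ replaced by a finitely supported sequence $w\ne0$.
The coefficients of a form have absolute sum at most $\sqrt n+1$, so $\norm w_{\ell^2}\le D_k$.
Up to known terms, the answers so far are linear functionals of $g$, and they vanish at $w$.
By Lemma~\ref{lem:gauss}, $\Psi=\Psi^\perp+\xi\psi/\norm w$, where $\xi$ is standard normal and independent of the pair formed by the history and $\Psi^\perp$.
Condition on this pair.

Let $\xi,\xi'$ be two values for which the event occurs, and let $z,z'$ be the corresponding roots.
By Eq.~\eqref{eq:root}, $|\theta|>1$ would force $|\ell(z)|>1/2$.
Hence $|\theta|\le1$ and $|v^\top(z-z')|\le2\eta$.
Evaluating the map with parameter $\xi'$ at $z$ and $z'$ gives $\bar J(z-z')=(\xi'-\xi)\psi(z)/\norm w$, for an average $\bar J$ of its Jacobians.
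Since $v^\top\bar J^{-1}v\ge3/4$ and $e^{-\norm z^2}\ge2/3$,
\[
2\eta\ge|v^\top(z-z')|\ge|\xi-\xi'|\,\delta/(2D_k).
\]
The event thus confines $\xi$ to an interval of length $4D_k\eta/\delta$, and the density of $\xi$ is below $1/2$.
\end{proof}

\subsection{Optimality of the Rates}

\begin{thm}\label{thm:lower}
Every three-query method has the following properties.
\begin{enumerate}
\item It has no uniform $\lfloor n/3\rfloor$-step order above $1$, and the same holds for fewer steps.
\item Any uniform $(n+1)$-step order that it has is at most $Cn^2$, where $C$ is a universal constant.
\item There is a real-analytic admissible instance on which, almost surely, $\sup_k\bar t_n^{\,-k}\ln(1/r_k)<\infty$.
Here $\bar t_n>1$ solves $(1-1/t)(t^N-1)=4$.
Hence the R-order on this instance is at most
\[
\bar t_n=1+\frac{3(\ln n-\ln\ln n+\cO(1))}{n}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Run the method on the problem in Eq.~\eqref{eq:hard}.

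\medskip\noindent\emph{Step 1: undetected perturbations.}
Let $\cI_k=\{j\ge0:k-N<j\le k\}$.
We define two forms per iteration, both vanishing at $x_k$.
The form $\ell_k$ is defined just before $F(x_k)$ is revealed.
The form $\ell_k'$ is defined after $s_k$ is chosen and just before $J_ks_k$ is revealed.
In each case the normal, $v_k$ or $v_k'$, is chosen measurably and orthogonal to all those vectors
\[
x_j-x_k,\quad s_j,\quad u_j\qquad(j\in\cI_k)
\]
that have been submitted by that time.
At most $3N-1<n$ of them are nonzero, so this is possible.
We take $\ell_0(x)=e_1^\top x$.
Both $\ell_k$ and $\ell_k'$ vanish at every $x_j$ with $j\in\cI_k$.
Consequently
\[
\chi_k:=\prod_{1\le i\le k/N}\ell_{k-iN}^2
\]
vanishes together with its gradient at every $x_j$ with $j\le k-N$.

We claim that Lemma~\ref{lem:anti} applies to the pairs
\begin{equation}\label{eq:pairs}
(\ell,\pi)=(\ell_k',\ \ell_k\chi_k)\quad(k\ge0),\qquad(\ell,\pi)=(\ell_k,\ \ell_{k-1}'\chi_k)\quad(k\ge1).
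\end{equation}
Queries with $j\le k-N$ return zero on $\psi$ because of the factor $\chi_k$.
For an answered query with $j\in\cI_k$, the first factor of $\pi$ vanishes at $x_j$.
So $\psi(x_j)=0$, and $\psi'(x_j)$ is a multiple of $v_k'v_k^\top$ for the first pair and of $v_k(v_{k-1}')^\top$ for the second.
In both cases the right vector is orthogonal to each $s_j$, $j\in\cI_k$, whose product has been answered.
Likewise, the left vector is orthogonal to each such $u_j$.
Finally $\pi(0)=\pi(x_0)=0$, which proves the claim.

\medskip\noindent\emph{Step 2: a recursion.}
Fix $\zeta\in(0,1)$ and let $\eta_k=\zeta/(8(k+1)^2D_k)$.
Define numbers in $(0,1]$ by $\delta_0=\rho/2$ and
\[
\Delta_k=\prod_{1\le i\le k/N}\delta_{k-iN}^2,\qquad\delta_k'=\eta_k\delta_k\Delta_k,\qquad\delta_k=\eta_k\delta_{k-1}'\Delta_k\quad(k\ge1).
\]
Consider the inequalities $|\ell_k(x_*)|\ge\delta_k$ and $|\ell_k'(x_*)|\ge\delta_k'$ in chronological order.
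For $\Psi\in\cC$ the first one holds by Eq.~\eqref{eq:root}.
By Lemma~\ref{lem:anti} and Eq.~\eqref{eq:pairs}, the probability that $\Psi\in\cC$ and that a given inequality of index $k$ is the first to fail is at most $2D_k\eta_k$.
These bounds add up to less than $\zeta$.
Since $r_k\ge|\ell_k(x_*)|$,
\begin{equation}\label{eq:all}
\PP\big(\Psi\in\cC\text{ and }r_k<\delta_k\text{ for some }k\big)\le\zeta .
\end{equation}
The sequence $L_k=\ln(1/\delta_k)$ is positive and increasing, so $\Delta_{k-1}\ge\Delta_k$.
Therefore
\begin{equation}\label{eq:rec}
L_k\le L_{k-1}+4\sum_{1\le i\le k/N}L_{k-iN}+C_1(k+1)^2,
\end{equation}
where $C_1$ depends only on $n$ and $\zeta$.

\medskip\noindent\emph{Step 3: uniform orders.}
Take $\zeta=0.1$.
Let $a_0=1$ and $a_k=a_{k-1}+4\sum_{1\le i\le k/N}a_{k-iN}$.
By Eq.~\eqref{eq:rec}, $\delta_k\ge c_k\rho^{a_k}$ with $c_k>0$ independent of $\rho$.
We have $a_k=1$ for $k<N$.
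If $N\ge4$, then $a_k-a_{k-1}\le12a_{k-N}$ for $N\le k\le3N+3$.
This gives in turn
\[
a_{N+3}\le49,\qquad a_{2N+3}\le49(1+12N),\qquad a_{n+1}\le a_{3N+3}\le49(1+12N)^2 .
\]
Only finitely many $n$ have $N<4$, so $a_{n+1}\le Cn^2$ for all $n$.

The index $N$ needs one more use of Lemma~\ref{lem:anti}, just before $F(x_N)$ is revealed.
Take $\pi=\ell_{N-1}'$, and let $\ell$ vanish at $x_N$ with normal orthogonal to $u_0,\dots,u_{N-1}$.
All answered queries have indices in $\cI_{N-1}$, so the hypothesis holds as in Step~1.
We have $\delta_{N-1}'\ge c'\rho$ with $c'>0$ independent of $\rho$.
Choosing $\delta=\delta_{N-1}'$ and $\eta=\delta/(20D_0)$ gives $r_N\ge c'\rho/(20D_0)$, at the cost of a further probability $0.1$.

So there is $c''>0$, independent of $\rho$, such that with probability at least $0.7$ we have $\Psi\in\cC$ and
\[
r_k\ge c''\rho\quad(k\le N),\qquad r_{n+1}\ge c''\rho^{a_{n+1}} .
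\]
By Fubini's theorem, for each $\rho$ some fixed $\Psi\in\cC$ satisfies these bounds with probability above $1/2$ over the seed.
Since $r_0\le5\rho/4$, letting $\rho\to0$ proves the first two parts.

\medskip\noindent\emph{Step 4: the R-order.}
Fix $\rho$, write $t=\bar t_n$, and let $A_k=\max_{j\le k}t^{-j}L_j$.
The definition of $t$ reads $1/t+4/(t^N-1)=1$.
So Eq.~\eqref{eq:rec} gives $A_k\le A_{k-1}+C_1(k+1)^2t^{-k}$, and $A_k$ is bounded.
Since $\zeta$ in Eq.~\eqref{eq:all} is arbitrary, $\sup_kt^{-k}\ln(1/r_k)$ is finite almost surely on $\{\Psi\in\cC\}$.
Fubini's theorem provides a fixed instance.
Finally, $y=N\ln t$ solves $(1-e^{-y/N})(e^y-1)=4$.
The left side increases in $y$, and at $y=\ln N-\ln\ln N+b$ it tends to $e^b$ as $N\to\infty$.
Hence $y=\ln N-\ln\ln N+\cO(1)$, which gives the stated expansion.
\end{proof}

\begin{remark}
By Remark~\ref{rmk:uniform} and Theorem~\ref{thm:lower}, some three-query method has a uniform $K$-step order above one if and only if $K\ge\lfloor n/3\rfloor+1$.
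The best uniform $(n+1)$-step order is $\Theta(n^2)$.
These two statements concern bounds that hold from $k=0$ on, as Eq.~\eqref{eq:source} does.
For the behavior on a fixed problem as $k\to\infty$, the relevant statement is that the best worst-case R-order is $1+3(\ln n-\ln\ln n+\cO(1))/n$.
\end{remark}

\section{Conclusion}

The information used by \aaa\ supports a much higher order of convergence than \aaa\ is known to attain.
Coordinating the two Jacobian products with the secant equations gives super quadratic convergence in $\lfloor n/3\rfloor+3$ steps and an exponent of order $n^2$ in $n+1$ steps.
No restart is needed, and the initial condition is free of the dimension.
The lower bounds show that, for uniform estimates, the step count can drop by at most two and the exponent can grow by at most a constant factor.
We have not determined this factor, nor the $\cO(1/n)$ term in the optimal R-order.
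All results assume exact arithmetic, and the floating-point behavior of the method remains to be studied.

\appendix
\section{Useful Lemmas}

\begin{lemma}\label{lem:det}
Let $K=N+h$ with $N\ge0$ and $h\ge1$, and let $\Gamma=\Gamma_0+\Gamma_1$ with $\Gamma_0,\Gamma_1\in\RR^{K\times K}$ positive semidefinite.
If $\mathrm{rank}\,\Gamma_0\le N$, $\tr\,\Gamma\le Ka$ and $\tr\,\Gamma_1\le Kb$, then $\det\Gamma\le2^Ka^Nb^h$.
\end{lemma}
\begin{proof}
Choose an orthonormal basis with $h$ vectors in $\ker\Gamma_0$.
The corresponding diagonal entries of $\Gamma$ sum to at most $Kb$, and the other $N$ sum to at most $Ka$.
Hadamard's inequality and the arithmetic-geometric mean inequality give $\det\Gamma\le(Ka/N)^N(Kb/h)^h$, where the first factor is $1$ if $N=0$.
By convexity of $x\ln x$, we have $N^Nh^h\ge(K/2)^K$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $g$ be a sequence of independent standard normal variables.
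Suppose that $\langle g,a_1\rangle,\dots,\langle g,a_T\rangle$ are observed, where each $a_i\in\ell^2$ is determined by an independent seed and the earlier observations.
Let $w$ be a unit vector that is determined by this history and orthogonal to all $a_i$.
Then $\xi=\langle g,w\rangle$ is standard normal and independent of the pair formed by the history and $g-\xi w$.
\end{lemma}
\begin{proof}
By induction on $T$, the conditional law of $g$ given the history is Gaussian.
Its mean lies in the span of the $a_i$, and its covariance is the projector onto the orthogonal complement of this span.
Under this law, $\xi$ has mean $0$ and variance $1$, and it is uncorrelated with $g-\xi w$.
\end{proof}

The lemma also holds when $T$ is a bounded stopping time, by conditioning on its value.
This covers an adaptive order of the two products.

\end{document}
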